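\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\theenumi}{\alph{enumi}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ah}{\widehat a}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title[Observation of parabolic Volterra systems]{Sharp resolvent conditions for the observation of parabolic Volterra systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a scale of resolvent conditions for finite-time admissibility of observation operators for parabolic Volterra equations with a sectorial operator and a $1$-regular scalar kernel. The weakest condition is always necessary. It is also sufficient for Hilbert space operators with a bounded $H^\infty$-calculus. Stronger conditions suffice on superreflexive and on arbitrary Banach spaces, and these size conditions are optimal whenever the kernel is sectorial. In particular, the logarithmic condition of Haak and Jacob is not sufficient at the exponent $1/2$, even on Hilbert spaces. It is sufficient at this exponent on superreflexive spaces under a decay condition on the Laplace transform of the kernel.
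\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be complex Banach spaces. We study the observed Volterra system
\begin{equation}\label{eq:V}
x(t)=x_0+\int_0^t a(t-\tau)Ax(\tau)\,d\tau,\qquad y(t)=Cx(t).
\end{equation}
The operator $A$ is closed and densely defined in $X$, and $C\ne0$ maps $\cD(A)$, with the graph norm, boundedly into $Y$. The kernel $a\in L^1_{\rm loc}(\RR_+)$ has an absolutely convergent Laplace transform $\ah$ in the open right half-plane $\CC_+$. Write $\Sigma_\theta=\{z\neq0:|\arg z|<\theta\}$. Unless stated otherwise, we make the following standing assumptions, with some constant $M\ge1$.
\begin{itemize}
\item $-A$ is \emph{sectorial}: $R(\rho,A)$ exists and $\norm{\rho R(\rho,A)}\le M$ for $\rho>0$.
\item The equation is \emph{parabolic}: $\ah(\la)\ne0$ and $\norm{(I-\ah(\la)A)^{-1}}\le M$ for $\la\in\CC_+$.
\item The kernel is \emph{$1$-regular}: $\la\ah'(\la)/\ah(\la)$ is bounded on $\CC_+$.
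\end{itemize}
By \cite[Theorem 3.1]{Pruess}, the solutions of \eqref{eq:V} are then $x(t)=S(t)x_0$, where the \emph{solution family} $S$ is bounded, strongly continuous and commutes with $A$. Its Laplace transform is
\[
H(\la)=\la^{-1}(I-\ah(\la)A)^{-1},\qquad\la\in\CC_+.
\]
We call $a$ \emph{sectorial} of angle $\theta\in(0,\pi)$ if $\ah(\CC_+)\subset\Sigma_\theta$. This is not a standing assumption.

\begin{definition}
We say that $C$ is \emph{finite-time admissible}, or simply \emph{admissible}, if for some $K,\eta>0$
\[
\norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Ke^{\eta t}\norm x,\qquad t>0,\ x\in\cD(A).
\]
\end{definition}

For $a\equiv1$ our setting is that of bounded analytic semigroups. In this case Le Merdy \cite{LeMerdy} characterised admissibility by a resolvent bound, provided that $A$ satisfies a square function estimate. For general semigroups on Hilbert spaces, Zwart \cite{Zwart} proved that a logarithmic strengthening of this bound is sufficient. For Volterra systems, Jacob and Partington \cite{JP} obtained a resolvent test for certain kernels of the form $1+1*k$. Carleson measure conditions for diagonal systems are given in \cite{HJPP}, and $L^p$-admissibility is studied in \cite{BF}.

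Our starting point is the paper of Haak and Jacob \cite{HJ}, which has two main results. By \cite[Theorem 3.6]{HJ}, the condition
\begin{equation}\tag{$L_\alpha$}
\sup_{r>0}\,(1+\log^+r)^\alpha r^{1/2}\norm{CH(r)}<\infty
\end{equation}
implies admissibility if $\alpha>1/2$. This fails for $\alpha<1/2$ by \cite{JPP}, and the case $\alpha=1/2$ is left open in \cite{HJ}. By \cite[Theorem 3.1]{HJ}, admissibility passes from an exponentially stable semigroup generated by $A$ to $S$ if $a$ is sectorial of angle less than $\pi/2$.

The aim of this article is to determine which bounds on $\norm{CH(r)}$ force admissibility. The answer depends on the kernel through the function
\[
\Lambda(r)=r^2\int_1^\infty\min\Bigl\{1,\Bigl|\frac{\ah(r)}{\ah(u)}\Bigr|\Bigr\}^2\,\frac{du}{u^2},\qquad r\ge1.
\]

\begin{definition}
A measurable function $h\ge0$ on $[1,\infty)$ satisfies $(W_s)$, where $1\le s<\infty$, if
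\[
\int_1^\infty\Lambda(r)^{s-1}h(r)^{2s}\,dr<\infty.
\]
It satisfies $(W_\infty)$ if $\sup_{r\ge1}\Lambda(r)h(r)^2<\infty$. We say that $C$ satisfies $(W_s)$ if $h(r)=\norm{CH(r)}$ does.
\end{definition}

These conditions on $C$ become weaker as $s$ grows. Our main result, Theorem~\ref{thm:main}, shows that $(W_\infty)$ is always necessary and that $(W_1)$ is always sufficient. If $X$ is superreflexive, then $(W_s)$ suffices for some $s>1$ depending on $X$ and $M$. If $X$ is a Hilbert space and $-A$ has a bounded $H^\infty$-calculus, then $(W_\infty)$ \emph{characterises} admissibility, for every output space $Y$. Theorem~\ref{thm:opt} provides matching counterexamples for each individual sectorial kernel.

This settles the case $\alpha=1/2$ under the standing assumptions. Condition $(L_{1/2})$ is not sufficient in general, even on Hilbert spaces. On superreflexive spaces it is sufficient if $\ah$ satisfies the decay condition \eqref{eq:index} below, and so is $(L_\alpha)$ for some $\alpha<1/2$ depending on $X$ and $M$. This includes bounded analytic semigroups. Zwart's condition for non-analytic semigroups is outside our setting.

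We also strengthen \cite[Theorem 3.1]{HJ}. Admissibility for the semigroup can be replaced by a resolvent bound on the real axis, and the angle condition by an integral condition on $\ah$ (Corollary~\ref{cor:transfer}). If $Y$ is a Hilbert space and an exponentially bounded solution family exists, the original statement holds at the angle $\pi/2$ and without regularity (Proposition~\ref{prop:littlewood}).

Section 2 contains the basic estimate, and Section 3 the admissibility criteria. Their optimality is proved in Section 4. Section 5 treats the logarithmic condition and fractional diffusion. We write $\lesssim$ and $\approx$ for estimates up to constants that do not depend on the running variables.

\section{Transfer of resolvent estimates}

Put $P_\mu=\mu R(\mu,A)$ and $\Omega=(0,\infty)\cup\{1/\ah(\la):\la\in\CC_+\}$. Then $\norm{P_\mu}\le M$ on $\Omega$, and $H(\la)=\la^{-1}P_{1/\ah(\la)}$. For $\mu,\sigma\in\Omega$ we have
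\begin{equation}\label{eq:id}
AP_\mu=\mu(P_\mu-I),\qquad P_\mu(I-P_\sigma)=\frac\mu\sigma\,P_\sigma(I-P_\mu).
\end{equation}
Let $2\le q\le\infty$. We say that $A$ has \emph{property $(V_q)$} if, for every positive sequence $(\rho_k)_{k\geq0}$ with $\rho_k\ge2\rho_{k-1}$,
\[
\bigl\|\bigl((P_{\rho_k}-P_{\rho_{k-1}})x\bigr)_{k\ge1}\bigr\|_{\ell^q(X)}\lesssim\norm x,\qquad x\in X.
\]
Property $(V_\infty)$ always holds. The goal of this section is the following result.

\begin{proposition}\label{prop:main}
Let $2\le q\le\infty$ and $\frac1s+\frac2q=1$. If $A$ has property $(V_q)$ and $C$ satisfies $(W_s)$, then $C$ is admissible.
\end{proposition}

The proof requires some notation and three lemmas. The function $\gamma(r)=1/|\ah(r)|$, $r\ge1$, is continuous and tends to infinity. Hence its range is an interval $[\rho_0,\infty)$ with $\rho_0>0$. Integrating $\ah'/\ah$ along an arc and a segment, we obtain from $1$-regularity a constant $b\ge1$ such that
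\begin{equation}\label{eq:reg}
\gamma(r)/b\le1/|\ah(\la)|\le b\gamma(r),\qquad r\geq1,\ \la\in\CC_+,\ r/2\le|\la|\le2r.
\end{equation}
In particular $\Lambda(r)\gtrsim r$. Let $\nu$ be the image under $\gamma$ of the probability measure $r^{-2}dr$ on $[1,\infty)$, and put
\[
N(\rho)=\int\min\{1,\sigma/\rho\}^2\,d\nu(\sigma),\qquad\text{so that}\qquad\Lambda(r)=r^2N(\gamma(r)).
\]

A function $c:(0,\infty)\to(0,\infty)$ is \emph{quasi-concave} if $c(\rho)$ is non-decreasing and $c(\rho)/\rho$ is non-increasing. Such a function is continuous. We call
\[
h_c(r)=c(\gamma(r))/r,\qquad r\ge1,
\]
a \emph{profile}. The first lemma shows that only profiles need to be considered.

\begin{lemma}\label{lem:profile}
The function $c_C(\rho)=\sup\{\norm{Cx}:x\in\cD(A),\ \norm x\le1,\ \norm{Ax}\le\rho\}$ is quasi-concave, and
\[
\tfrac12c_C(|\mu|)\le\norm{CP_\mu}\le(M+1)\,c_C(|\mu|),\qquad\mu\in\Omega.
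\]
In particular $\norm{CH(r)}\approx h_{c_C}(r)$ for $r\ge1$.
\end{lemma}

\begin{proof}
Quasi-concavity follows by scaling. The upper bound follows from $\norm{P_\mu}\le M$ and $\norm{AP_\mu}\le(M+1)|\mu|$. The lower bound follows from
\begin{equation}\label{eq:test}
Cx=CP_\mu x-\mu^{-1}CP_\mu Ax,\qquad x\in\cD(A),
\end{equation}
by the triangle inequality.
\end{proof}

We next discretise a quasi-concave function $c$. This device comes from interpolation theory and weighted inequalities, see \cite{Janson,GP}. Put $\kappa(\rho)=c(\rho)/\rho$. Starting from $\rho_0=\min\gamma$, let $\rho_{j+1}$ be the least $\rho>\rho_j$ such that
\begin{equation}\label{eq:disc}
c(\rho)\ge2c(\rho_j)\qquad\text{and}\qquad\kappa(\rho)\le\kappa(\rho_j)/2.
\end{equation}
If there is no such $\rho$, put $\rho_{j+1}=\infty$ and say that the sequence \emph{terminates}. Note that $\rho_{j+1}\ge4\rho_j$. Set
\[
I_j=[\rho_j,\rho_{j+1}),\qquad w_j=\int_{I_j}c^2\,d\nu,\qquad\Phi=c^2N.
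\]
Once either inequality in \eqref{eq:disc} holds, it holds for all larger $\rho$. Hence $c\le2c(\rho_j)$ throughout $I_j$ (an interval of the \emph{first kind}), or $\kappa\ge\kappa(\rho_j)/2$ throughout $I_j$ (\emph{second kind}).

\begin{lemma}\label{lem:disc}
Let $c$ be quasi-concave and $1\le s\le\infty$.
\begin{enumerate}
\item $c(\rho)\min\{1,\sigma/\rho\}\le2^{1-|j-k|}c(\sigma)$ for $\rho\in I_j$ and $\sigma\in I_k$.
\item $w_j\le4\max\{\Phi(\rho_j),\Phi(\rho_{j+1})\}$ whenever $\rho_{j+1}<\infty$.
\item $h_c$ satisfies $(W_s)$ if and only if all $w_j$ are finite and $(w_j)\in\ell^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=j$, assertion (a) is quasi-concavity. For $k>j$ we have $c(\rho)\le c(\rho_{j+1})\le2^{j+1-k}c(\sigma)$. For $k<j$ we have $\kappa(\rho)\le2^{k+1-j}\kappa(\rho_{k+1})\le2^{k+1-j}\kappa(\sigma)$. This proves (a).

Let $dm=c^2d\nu$ and $\rho\in I_j$. If $I_j$ is of the first kind, put $E_\rho=I_j\cap[\rho,\infty)$. Otherwise put $E_\rho=I_j\cap(0,\rho]$. In both cases $c(\sigma)\le2c(\rho)\min\{1,\sigma/\rho\}$ for $\sigma\in E_\rho$, whence
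\begin{equation}\label{eq:tail}
m(E_\rho)\le4\Phi(\rho).
\end{equation}
Let $\rho$ tend to the appropriate end of $I_j$. This gives $w_j\le4\sup_{I_j}\Phi$ and, since $\Phi$ is continuous, also (b).

We have $\Lambda h_c^2=\Phi\circ\gamma$. Thus $(W_s)$ says that $\int\Phi^{s-1}dm<\infty$ if $s<\infty$, and that $\Phi$ is bounded on $[\rho_0,\infty)$ if $s=\infty$. By (a), $\Phi\le4\sum_k4^{-|j-k|}w_k$ on $I_j$. So $(w_j)\in\ell^s$ implies $(W_s)$, by the inequalities of Young and H\"older.

The converse for $s=\infty$ was shown above. Let $s<\infty$. The intervals $E_\rho$ are nested and $\rho\in E_\rho$, so \eqref{eq:tail} yields
\[
m\{\rho\in I_j:4\Phi(\rho)<t\}\le t,\qquad t>0.
\]
Taking $t=1$ we see that $(W_s)$ forces $w_j<\infty$. Taking $t=w_j/2$ we get $\int_{I_j}\Phi^{s-1}dm\ge(w_j/8)^{s-1}w_j/2$. Summation over $j$ completes the proof.
\end{proof}

The third lemma passes to the time domain without Plancherel's theorem. Inverting the derivative of the Laplace transform is a technique taken from \cite{Pruess} and \cite[Section 2]{HJ}.

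\begin{lemma}\label{lem:time}
Let $x\in\cD(A)$ and let $G$ be a Borel function on $[\rho_0,\infty)$ such that
\[
\norm{CP_\mu x}+\norm{CP_\mu^2x}\le G(\rho)\qquad\text{whenever }\mu\in\Omega,\ \rho/b\le|\mu|\le b\rho.
\]
Then $\norm{CS(\cdot)x}_{L^2(0,t;Y)}\lesssim e^t\norm G_{L^2(\nu)}$ for $t>0$, with a constant depending only on $a$.
\end{lemma}

\begin{proof}
The function $f(t)=CS(t)x$ is bounded and continuous, with Laplace transform $F(\la)=CH(\la)x$. With $\mu=1/\ah(\la)$ we have
\[
\la^2F'(\la)=-CP_\mu x+\frac{\la\ah'(\la)}{\ah(\la)}\,C(P_\mu^2-P_\mu)x.
\]
This is bounded on $\CC_+$ because $x\in\cD(A)$. Fourier inversion therefore gives
\[
tf(t)=-\frac1{2\pi}\int_\RR e^{(\xi+iy)t}F'(\xi+iy)\,dy,\qquad t>0,\ \xi\ge1.
\]
For $r=\xi+|y|$, estimate \eqref{eq:reg} shows that $\norm{F'(\xi+iy)}\lesssim r^{-2}G(\gamma(r))$. Put $g(u)=G(\gamma(1/u))$, so that $\norm g_{L^2(0,1)}=\norm G_{L^2(\nu)}$. Then
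\[
\norm{f(t)}\lesssim\frac{e^{\xi t}}t\int_0^{1/\xi}g(u)\,du.
\]
For $t\le1$ choose $\xi=1/t$. Hardy's inequality gives $\norm f_{L^2(0,1;Y)}\lesssim\norm g_2$. For $t\ge1$ choose $\xi=1$, which gives $\norm{f(t)}\lesssim e^t\norm g_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We discretise $c=c_C$. By Lemmas~\ref{lem:profile} and \ref{lem:disc}, $(w_j)\in\ell^s$. If $s=1$ or the sequence $(\rho_j)$ terminates, then $c\in L^2(\nu)$, and Lemma~\ref{lem:time} applies with a multiple of $\norm x\,c$ as $G$.

In the remaining case put $Q_k=P_{\rho_k}$ and $p(z)=3z^2-2z^3$. Fix $x\in\cD(A)$, and set $x_0=x$ and $D_0=p(Q_0)$. For $k\ge1$ set
\[
x_k=(Q_k-Q_{k-1})x,\qquad D_k=6\int_0^1Z_{k,\tau}(I-Z_{k,\tau})\,d\tau,
\]
where $Z_{k,\tau}=\tau Q_k+(1-\tau)Q_{k-1}$. All these operators commute and are uniformly bounded. Since $p'(z)=6z(1-z)$, we have $D_kx_k=p(Q_k)x-p(Q_{k-1})x$. Since $A$ is densely defined, $Q_k\to I$ strongly. Hence
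\begin{equation}\label{eq:dec}
x=\sum_{k\ge0}D_kx_k.
\end{equation}

Let $\rho\in I_j$ and $\mu\in\Omega$ with $\rho/b\le|\mu|\le b\rho$. We claim that
\begin{equation}\label{eq:offdiag}
\norm{CP_\mu D_k}\lesssim2^{-|j-k|}c(\rho).
\end{equation}
For $k\le j$ we use the factor $Z_{k,\tau}$ of $D_k$, or the factor $Q_0$ if $k=0$. Lemma~\ref{lem:profile} then gives the bound $c(\rho_k)\le2^{k-j}c(\rho)$. For $k=j+1$ we use $\norm{CP_\mu}\lesssim c(\rho)$. For $k\ge j+2$ we use the factor $I-Z_{k,\tau}$. Indeed, for $l\in\{k-1,k\}$, identity \eqref{eq:id} and Lemma~\ref{lem:disc}(a) give
\[
\norm{CP_\mu(I-Q_l)}\lesssim\frac\rho{\rho_l}\,c(\rho_l)\lesssim2^{j-k}c(\rho).
\]
This proves \eqref{eq:offdiag}. The same bound holds for $CP_\mu^2D_k=CP_\mu D_kP_\mu$.

By \eqref{eq:dec}, Lemma~\ref{lem:time} applies with a multiple of the function
\[
G(\rho)=c(\rho)\,d_j\quad(\rho\in I_j),\qquad d_j=\sum_k2^{-|j-k|}\norm{x_k}.
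\]
Property $(V_q)$ and Young's inequality give $\norm d_{\ell^q}\lesssim\norm x$. Therefore
\[
\norm G^2_{L^2(\nu)}=\sum_jw_jd_j^2\le\norm w_{\ell^s}\norm d^2_{\ell^q}\lesssim\norm x^2.\qedhere
\]
\end{proof}

\section{Necessary and sufficient conditions for finite-time admissibility}

A Banach space is \emph{superreflexive} if every space that is finitely representable in it is reflexive. Examples are Hilbert spaces and $L^p$-spaces with $1<p<\infty$. By theorems of James and Enflo, a superreflexive space has an equivalent norm whose dual norm is uniformly convex, see \cite{Pisier}. For the $H^\infty$-calculus we refer to \cite{Haase}. We use only its consequence that, for some $\psi<\pi$,
\begin{equation}\label{eq:calc}
\norm{f(-A)}\lesssim\sup\nolimits_{\Sigma_\psi}|f|
\end{equation}
for all rational $f$ with poles in $(-\infty,0)$ and $f(0)=f(\infty)=0$. By von Neumann's inequality, \eqref{eq:calc} holds if $A$ generates a contraction semigroup on a Hilbert space.

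\begin{theorem}\label{thm:main}
Let $-A$ be sectorial, let \eqref{eq:V} be parabolic and let $a$ be $1$-regular.
\begin{enumerate}
\item If $C$ is admissible, then it satisfies $(W_\infty)$.
\item If $C$ satisfies $(W_1)$, that is, $\int_1^\infty\norm{CH(r)}^2dr<\infty$, then it is admissible.
\item If $X$ is superreflexive, then there is $s>1$, depending only on $X$ and $M$, such that $(W_s)$ implies admissibility.
\item If $X$ has cotype $q\in[2,\infty)$ and $-A$ has a bounded $H^\infty$-calculus, then $(W_s)$ with $\frac1s+\frac2q=1$ implies admissibility.
\end{enumerate}
In particular, if $X$ is a Hilbert space and $-A$ has a bounded $H^\infty$-calculus, then $C$ is admissible if and only if
\[
\sup_{r\ge1}\Lambda(r)^{1/2}\norm{CH(r)}<\infty.
\]
\end{theorem}

Part (b) contains \cite[Theorem 3.6]{HJ}. For Hilbert space semigroups, a condition of this type with a monotone majorant is due to Zwart \cite{Zwart}, see also \cite[Theorem 3.7]{JPP}. For $a\equiv1$, the final assertion is the finite-time form of Le Merdy's result \cite{LeMerdy}. The proof of (c) adapts to resolvents the doubling argument that Gurari\u{\i} and Gurari\u{\i} \cite{GG} and James \cite{James} used for basic sequences.

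\begin{proof}
(a) Let $\omega>\max\{1,\eta\}$. Admissibility gives $\norm{e^{-\omega\cdot}CS(\cdot)x}_{L^2(\RR_+;Y)}\lesssim\norm x$ for $x\in\cD(A)$. The scalar Laplace transform is bounded on $L^2(\RR_+)$, and we apply it to $e^{-\omega t}\norm{CS(t)x}$. Since $\norm{CH(r)}$ is bounded on $[1,\omega]$, we obtain
\begin{equation}\label{eq:nec}
\int_1^\infty\norm{CP_{1/\ah(r)}x}^2\,\frac{dr}{r^2}=\int_1^\infty\norm{CH(r)x}^2\,dr\lesssim\norm x^2.
\end{equation}
By Fatou's lemma this holds for all $x\in X$. Now let $x\in\cD(A)$ with $\norm x\le1$ and $\norm{Ax}\le\rho$. By \eqref{eq:test},
\[
\min\{1,|\mu|/\rho\}\norm{Cx}\le\norm{CP_\mu x}+\norm{CP_\mu(\rho^{-1}Ax)}.
\]
Put $\mu=1/\ah(r)$, square, and integrate against $r^{-2}dr$. Then \eqref{eq:nec} gives $N(\rho)\norm{Cx}^2\lesssim1$. Thus $Nc_C^2$ is bounded, and $(W_\infty)$ follows from Lemma~\ref{lem:profile}.

(b) This is Proposition~\ref{prop:main} with $q=\infty$.

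(c) By Proposition~\ref{prop:main} it suffices to prove $(V_q)$ for some finite $q$ depending only on $X$ and $M$. We may assume that $X^*$ is uniformly convex, since renorming changes $M$ by a factor depending only on $X$. Let $\rho_k\ge2\rho_{k-1}$, and put $Q_k=P_{\rho_k}$ and $\Delta_k=Q_k-Q_{k-1}$. By \eqref{eq:id},
\[
\norm{Q_k(I-Q_l)}\le M(M+1)2^{k-l},\qquad k\le l.
\]
Since also $\Delta_k=(I-Q_{k-1})-(I-Q_k)$, we obtain, with $K_0=4M(M+1)$,
\begin{equation}\label{eq:almost}
\sum_{1\le k\le l}\norm{\Delta_k(I-Q_l)}\le K_0,\qquad\sum_{k>l}\norm{\Delta_kQ_l}\le K_0.
\end{equation}

Choose $\delta>0$ such that $\norm{u+v}\le2(1-\delta)$ for all $u,v$ in the unit ball of $X^*$ with $\norm{u-v}\ge1/(4M)$. Define $\vartheta\in(\frac12,1)$ by $2^\vartheta=\max\{\frac32,2(1-\delta)\}$. We show by induction on $n\geq 0$ that
\begin{equation}\label{eq:ind}
\Bigl\|\sum_{k\in E}\Delta_k^*x_k^*\Bigr\|\le B_n:=8K_02^{n\vartheta}\qquad\text{if }|E|\le2^n,\ \norm{x_k^*}\le1.
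\end{equation}
The case $n=0$ is clear. Let $|E|\le2^{n+1}$, and choose $l$ such that $E\cap[1,l]$ and $E\cap(l,\infty)$ have at most $2^n$ elements each. Denote the two corresponding sums by $u$ and $v$. Then $\norm u,\norm v\le B_n$, and by \eqref{eq:almost}
\[
\norm u=\norm{Q_l^*(u-v)+Q_l^*v+(I-Q_l^*)u}\le M\norm{u-v}+2K_0.
\]
If $\norm u\ge B_n/2$, then $\norm{u-v}\ge B_n/(4M)$, and so $\norm{u+v}\le2(1-\delta)B_n$. Otherwise $\norm{u+v}\le\frac32B_n$. This proves \eqref{eq:ind}.

Choosing $x_k^*$ to norm $\Delta_kx$, we get $\sum_{k\in E}\norm{\Delta_kx}\le16K_0|E|^\vartheta\norm x$ for all finite sets $E$. So the $n$-th term of the decreasing rearrangement of $(\norm{\Delta_kx})_k$ is at most $16K_0n^{\vartheta-1}\norm x$. Hence $(V_q)$ holds for $q>1/(1-\vartheta)$.

(d) With the same notation, $\Delta_k=f_k(-A)$ for $f_k(z)=\int_{\rho_{k-1}}^{\rho_k}z(\rho+z)^{-2}d\rho$. On $\Sigma_\psi$ we have
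\begin{equation}\label{eq:bv}
\sum_k|f_k(z)|\le\int_0^\infty\frac{|z|}{|\rho+z|^2}\,d\rho\le\frac1{\cos^2(\psi/2)}.
\end{equation}
By \eqref{eq:calc}, all finite sums $\sum\pm\Delta_k$ are uniformly bounded. The cotype inequality now gives $(V_q)$, and Proposition~\ref{prop:main} applies. The final assertion follows because Hilbert spaces have cotype $2$.
\end{proof}

We turn to the transfer of admissibility from the Cauchy problem.

\begin{corollary}\label{cor:transfer}
Suppose that
\begin{equation}\label{eq:weiss}
\norm{CR(\rho,A)}=O(\rho^{-1/2})\qquad\text{as }\rho\to+\infty.
\end{equation}
Then $C$ is admissible for $S$ in each of the following cases:
\begin{enumerate}
\item $\displaystyle\int_1^\infty\frac{dr}{r^2|\ah(r)|}<\infty$;
\item $\inf_{r\ge1}r|\ah(r)|>0$, $X$ is a Hilbert space, and $-A$ has a bounded $H^\infty$-calculus.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:profile}, $c_C(\rho)^2\lesssim\rho$ for $\rho\ge\rho_0$. Hence $\norm{CH(r)}^2\lesssim\gamma(r)/r^2$, and (a) implies $(W_1)$. In case (b) we have $\gamma(u)\lesssim u$. Thus $N(\rho)\lesssim\int_0^\infty\min\{1,u/\rho\}^2u^{-2}du=2/\rho$, and $(W_\infty)$ holds.
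\end{proof}

If $a$ is sectorial of angle $\theta$, then $|\ah(r)|\gtrsim r^{-2\theta/\pi}$ for $r\ge1$ by \cite[Lemma 2.2]{HJ}. So (a) holds for $\theta<\pi/2$, and the kernel condition in (b) holds for $\theta=\pi/2$. Admissibility for a semigroup implies \eqref{eq:weiss}, but the converse is false \cite{JZ}. Thus case (a) contains \cite[Theorem 3.1]{HJ} and weakens its hypotheses on both $C$ and $a$.

For Hilbert output spaces, the angle $\pi/2$ can be reached on every state space. The argument is Littlewood's subordination principle. Weighted composition operators appear in a related context in \cite{HJPP}.

\begin{proposition}\label{prop:littlewood}
Let $A$ generate an exponentially stable semigroup $T$, let $Y$ be a Hilbert space, and let $a$ be sectorial of angle $\pi/2$. Instead of parabolicity and $1$-regularity, assume only that \eqref{eq:V} has an exponentially bounded solution family $S$. If $C$ is admissible for $T$, then it is admissible for $S$.
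\end{proposition}

\begin{proof}
Let $x\in\cD(A)$. By exponential stability and the Paley--Wiener theorem, $F(\mu)=CR(\mu,A)x$ has norm $\lesssim\norm x$ in $H^2(\CC_+;Y)$. Passing to the disc by the Cayley transform, we see that $\norm{(1+\mu)F(\mu)}^2$ has a harmonic majorant $U$ with $U(1)\lesssim\norm x^2$. The function $V=U\circ(1/\ah)$ is non-negative and harmonic on $\CC_+$, and $\norm{\la CH(\la)x}^2\le V(\la)$. Let $\omega\ge1$ exceed the growth bound of $S$. The Herglotz representation in $\{\operatorname{Re}\la>\omega\}$ and Harnack's inequality give
\[
\int_\RR\norm{CH(\omega+iy)x}^2dy\le\int_\RR\frac{V(\omega+iy)}{1+y^2}\,dy\le\pi V(\omega+1)\lesssim U(1).
\]
By Plancherel's theorem, $\norm{e^{-\omega\cdot}CS(\cdot)x}_{L^2(\RR_+;Y)}\lesssim\norm x$.
\end{proof}

\section{Optimality}

The next theorem is a converse to parts (b), (c) and (d) of Theorem~\ref{thm:main}. Both the kernel and the bound on $\norm{CH(r)}$ are prescribed.

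\begin{theorem}\label{thm:opt}
Let $a$ be $1$-regular and sectorial of some angle $\theta<\pi$, and let $h$ be a profile that violates $(W_s)$ for some $s\in[1,\infty]$. Then there is a system \eqref{eq:V} with this kernel and with $Y=\CC$ such that the standing assumptions hold, $A$ is invertible and generates a bounded analytic semigroup,
\[
\norm{CH(r)}\lesssim h(r),\qquad r\ge1,
\]
and $C$ is not admissible. The state space can be chosen as follows.
\begin{enumerate}
\item If $s=1$, then $X$ can be a closed subspace of any given non-superreflexive space $Z$.
\item If $s>1$, then $X$ can be a Hilbert space.
\item If $s>1$ and $\frac1s+\frac2q=1$, then one can also take $X=\ell^q$ and $A$ diagonal, so that $-A$ has a bounded $H^\infty$-calculus.
\end{enumerate}
\end{theorem}

For such a kernel, a profile bound $\norm{CH(r)}\lesssim h(r)$ therefore guarantees admissibility on all Banach spaces exactly when $h$ satisfies $(W_1)$. It does so on all Hilbert spaces, or equivalently on all superreflexive spaces, exactly when $h$ satisfies $(W_s)$ for every $s>1$.

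The proof uses multipliers of conditional bases, as do the semigroup counterexamples in \cite{JZ,JPP}. The basis used for (b) also appears in \cite{JPP}.

\begin{proof}
\emph{Step 1: reduction.} Let $h=h_c$ and discretise $c$. By Lemma~\ref{lem:disc}, $(w_j)\notin\ell^s$. Suppose that $(\rho_j)$ terminates. Then the last $w_j$ is infinite. Since $\nu$ is finite, the last interval is not of the first kind. Hence $c(\rho)\approx\rho$ on $[\rho_0,\infty)$, and $\rho^2N(\rho)$ increases to $\int\sigma^2d\nu(\sigma)=\infty$. Put
\[
\tilde c(\rho)=\rho^{1/2}N(\rho)^{-1/4}.
\]
This function increases to $\infty$, while $\tilde c(\rho)/\rho$ decreases to $0$. So $\tilde c$ is quasi-concave, its sequence does not terminate, and $\tilde c\lesssim c$ on $[\rho_0,\infty)$. Moreover $\tilde c^{\,2}N$ is unbounded, so $h_{\tilde c}$ violates $(W_\infty)$ and hence $(W_s)$.

Replacing $c$ by $\tilde c$ if necessary, we may thus assume that $(\rho_j)$ does not terminate. By Lemma~\ref{lem:disc}(b), the sequence $\varphi_k=\Phi(\rho_k)$ is not in $\ell^s$.

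\emph{Step 2: the system.} In Step 3 we construct successive finite sets $J_1<J_2<\dots$ of indices with union $J$, a Schauder basis $(e_k)_{k\in J}$ of a space $X$ with $\inf_k\norm{e_k}>0$, and vectors $y_n=\sum_{k\in J_n}\xi_ke_k\neq0$ such that
\begin{equation}\label{eq:bad}
\norm{y_n}^{-2}\sum_{k\in J_n}\varphi_k|\xi_k|^2\longrightarrow\infty.
\end{equation}
Given these, write $x=\sum x_ke_k$ and note that $|x_k|\lesssim\norm x$. Define $Ax=-\sum\rho_kx_ke_k$ on its maximal domain. Summation by parts shows that a sequence of bounded variation is a bounded multiplier of a Schauder basis. Hence $A$ is invertible. By the integral bound in \eqref{eq:bv}, the multipliers $P_\mu=(\mu/(\mu+\rho_k))_k$ are uniformly bounded on each sector $\Sigma_\psi$ with $\psi<\pi$. So $A$ generates a bounded analytic semigroup, and the standing assumptions hold.

With signs $\eps_k=\pm1$ to be chosen, put
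\[
Cx=\sum_{k\in J}\eps_kc(\rho_k)x_k,\qquad x\in\cD(A).
\]
Since $\sum\kappa(\rho_k)<\infty$, we have $|Cx|\lesssim\norm{Ax}$. On $\Sigma_\theta$ we have $|\mu/(\mu+\rho_k)|\approx\min\{1,|\mu|/\rho_k\}$. Thus Lemma~\ref{lem:disc}(a) gives $\norm{CP_\mu}\lesssim c(|\mu|)$ for $\mu\in\Sigma_\theta$ with $|\mu|\ge\rho_0$, and so $\norm{CH(r)}\lesssim h(r)$.

The average of $\int_1^\infty|CH(r)y_n|^2dr$ over all choices of $(\eps_k)_{k\in J_n}$ is comparable to
\[
\sum_{k\in J_n}c(\rho_k)^2N(\rho_k)|\xi_k|^2=\sum_{k\in J_n}\varphi_k|\xi_k|^2.
\]
On each $J_n$, choose signs for which the integral is at least its average. By \eqref{eq:bad}, estimate \eqref{eq:nec} fails, and $C$ is not admissible.

\emph{Step 3: the bases.} For (c), choose $J_n$ with $\norm\varphi_{\ell^s(J_n)}\ge n$ and take the unit vectors of $\ell^q(J)$. Then \eqref{eq:bad} is achieved by the duality of $\ell^{q/2}(J_n)$ and $\ell^s(J_n)$.

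For (b), fix $\delta\in(1/s,1)$. Suppose that, for some $n$, we had $\sum_{k\in E}\varphi_k\le n|E|^{1-\delta}$ for all finite sets $E$ beyond some index. Then the decreasing rearrangement of a tail of $(\varphi_k)$ would be $O(k^{-\delta})$, and $(\varphi_k)$ would lie in $\ell^s$. Hence there are successive sets $J_n$ with
\[
\sum_{k\in J_n}\varphi_k>n|J_n|^{1-\delta}.
\]
Enumerate $J$ as $k_1<k_2<\dots$ and put $e_{k_l}(t)=e^{ilt}$. By Babenko's theorem \cite{Babenko}, these functions form a basis of their closed span $X$ in $L^2((-\pi,\pi),|t|^\delta dt)$. For $y_n=\sum_{k\in J_n}e_k$ we have $|y_n(t)|\le\min\{|J_n|,\pi/|t|\}$. Thus $\norm{y_n}^2\lesssim|J_n|^{1-\delta}$, and \eqref{eq:bad} holds.

For (a), choose $J_n$ with $\sum_{k\in J_n}\varphi_k\ge n$. It suffices to find a basic sequence $(e_k)_{k\in J}$ in $Z$, bounded away from zero, such that the vectors $y_n=\sum_{k\in J_n}e_k$ are bounded. Call a finite sequence \emph{$K$-good} if its basis constant and the norms of its partial sums are at most $K$, and its terms have norm at least $1/K$.

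By a theorem of Singer and Pe{\l}czy\'nski \cite{Singer,Pel}, every non-reflexive space contains a basic sequence that is bounded away from zero and has bounded partial sums. Some non-reflexive space is finitely representable in $Z$. So, for some $K\geq1$, the space $Z$ contains arbitrarily long $K$-good sequences.

Let $Z'\subset Z$ be a closed subspace of finite codimension, and let $l\geq1$ and $\eps>0$. In a sufficiently long $K$-good sequence, some $l+1$ partial sums have images in $Z/Z'$ at mutual distance less than $\eps$. Their consecutive differences form a $2K^2$-good sequence whose terms lie within $\eps$ of $Z'$. For small $\eps$, a perturbation yields a $4K^2$-good sequence of length $l$ in $Z'$.

We finish with Mazur's construction. Let $Z_1=Z$. Choose a $4K^2$-good sequence $(e_k)_{k\in J_n}$ in $Z_n$. Then choose a closed finite-codimensional subspace $Z_{n+1}\subset Z_n$ such that $\norm x\le2\norm{x+z}$ for all $z\in Z_{n+1}$ and all $x$ in the span of the vectors chosen so far. The resulting sequence $(e_k)_{k\in J}$ is basic and has the required properties.
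\end{proof}

\section{Examples}

We first apply the results to the logarithmic condition. The decay condition mentioned in the introduction is
\begin{equation}\label{eq:index}
|\ah(r)|\lesssim(u/r)^\beta|\ah(u)|\quad\text{for }1\le u\le r,\qquad\text{with some }\beta>1/2.
\end{equation}
It holds for $a(t)=t^{\beta-1}/\Gamma(\beta)$ with $\beta>1/2$, and in particular for $a\equiv1$.

\begin{corollary}\label{cor:log}
Under the standing assumptions the following statements hold.
\begin{enumerate}
\item Let $X$ be superreflexive and assume \eqref{eq:index}. Then there is $\alpha_0<1/2$, depending only on $X$ and $M$, such that $(L_\alpha)$ implies admissibility for every $\alpha>\alpha_0$.
\item Let $a\equiv1$. A Banach space $Z$ is superreflexive if and only if $(L_{1/2})$ implies admissibility for all bounded analytic semigroups on closed subspaces of $Z$.
\item Let $a(t)=(\pi t)^{-1/2}$ and let $A$ be invertible. Then $(L_{1/2})$ is necessary for admissibility. It is sufficient if $X$ is a Hilbert space and $-A$ has a bounded $H^\infty$-calculus. Without the calculus it is not sufficient, even for Hilbert spaces $X$ and $Y=\CC$.
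\item Let $\ah(\la)=(\la^{-1}\log(e+\la))^{1/2}$ and let $A$ be any unbounded generator of a bounded semigroup. Then $C=A$ satisfies $(L_{1/2})$ and is not admissible.
\end{enumerate}
\end{corollary}

Part (a) is consistent with the counterexamples of \cite{JPP}, since $\alpha_0$ depends on $M$.

\begin{proof}
Put $h(r)=r^{-1/2}(1+\log r)^{-1/2}$. Note first that $\norm{CH(r)}\lesssim1/(r|\ah(r)|)$ for all $r>0$ if $A$ is invertible or $C=A$. For the kernels in (b), (c) and (d) this is $O(r^{-1/2})$ on $(0,1)$. In these situations $(L_{1/2})$ therefore means that $\norm{CH(r)}\lesssim h(r)$ for $r\ge1$.

(a) Splitting the integral at $u=r$, we get $\Lambda(r)\lesssim r$ from \eqref{eq:index}. Hence $(L_\alpha)$ implies $(W_s)$ if $2\alpha s>1$. Take $\alpha_0=1/(2s)$ with a finite $s>1$ from Theorem~\ref{thm:main}(c).

(b) One implication is (a). For the other, $h$ is the profile of $c(\rho)=\rho^{1/2}(1+\log^+\rho)^{-1/2}$ and violates $(W_1)$. Apply Theorem~\ref{thm:opt}(a).

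(c) Here $\gamma(r)=r^{1/2}$ and $\Lambda(r)=r(1+\log r)$. So $(L_{1/2})$ is $(W_\infty)$, and the first two claims follow from Theorem~\ref{thm:main}. Moreover $h$ is the profile of $c(\rho)=\rho(1+2\log^+\rho)^{-1/2}$, and $\Lambda^{s-1}h^{2s}=h^2$ is not integrable for any finite $s$. Apply Theorem~\ref{thm:opt}(b).

(d) The function $\la^{-1}\log(e+\la)=\la^{-1}+\int_e^\infty\frac{d\tau}{\tau(\tau+\la)}$ is a Stieltjes function vanishing at infinity. So is its square root, which is therefore the Laplace transform of a completely monotone kernel \cite[Chapters 2 and 7]{SSV}. This kernel is sectorial of angle $\pi/4$, and differentiation gives $|\la\ah'(\la)|\le|\ah(\la)|$. Thus the standing assumptions hold. Since $A$ is unbounded, $c_A(\rho)=\rho$, and so $\norm{AH(r)}\approx\gamma(r)/r\approx h(r)$. On the other hand,
\[
c_A(\rho)^2N(\rho)\longrightarrow\int_1^\infty\frac{dr}{r\log(e+r)}=\infty\qquad(\rho\to\infty).
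\]
Hence the necessary condition $(W_\infty)$ fails.
\end{proof}

We conclude with the diffusion equation of distributed order from \cite[Section 4]{HJ},
\[
\omega D_t^{\beta_0}x(t)+D_t^\beta x(t)=Ax(t),\qquad x(0)=x_0,
\]
with Caputo derivatives, $\omega>0$ and $0<\beta_0<\beta\le1$. Let $A$ generate a bounded analytic semigroup of contractions on a Hilbert space, for instance the heat semigroup with Dirichlet conditions. The kernel is given by $\ah(\la)=(\omega\la^{\beta_0}+\la^\beta)^{-1}$. The two summands lie in a common quadrant of $\CC_+$. Hence $a$ is $1$-regular and sectorial of angle $\pi/2$, and the equation is parabolic.

Since $\gamma(r)\approx r^\beta$, the function $N(\rho)$ is comparable for large $\rho$ to $\rho^{-2}$, $\rho^{-2}\log\rho$ or $\rho^{-1/\beta}$, according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:profile}, every $C$ is admissible if $\beta<1/2$. For $\beta\ge1/2$, an operator $C$ with values in any Banach space is admissible if and only if, as $\rho\to+\infty$,
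\[
\norm{CR(\rho,A)}=\begin{cases}O\bigl((\log\rho)^{-1/2}\bigr),&\beta=1/2,\\[2pt] O\bigl(\rho^{\frac1{2\beta}-1}\bigr),&\beta>1/2.\end{cases}
\]

\begin{thebibliography}{99}

\bibitem{Babenko} K. I. Babenko, \emph{On conjugate functions}, Dokl. Akad. Nauk SSSR \textbf{62} (1948), 157--160.

\bibitem{BF} H. Bounit and A. Fadili, \emph{Favard spaces and admissibility for Volterra systems with scalar kernel}, Electron. J. Differential Equations \textbf{2015}, No. 42, 1--21.

\bibitem{GP} A. Gogatishvili and L. Pick, \emph{Discretization and anti-discretization of rearrangement-invariant norms}, Publ. Mat. \textbf{47} (2003), 311--358.

\bibitem{GG} V. I. Gurari\u{\i} and N. I. Gurari\u{\i}, \emph{Bases in uniformly convex and uniformly smooth Banach spaces}, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{35} (1971), 210--215.

\bibitem{HJ} B. H. Haak and B. Jacob, \emph{Control of Volterra systems with scalar kernels}, arXiv:0907.1318 (2009).

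\bibitem{HJPP} B. H. Haak, B. Jacob, J. R. Partington and S. Pott, \emph{Admissibility and controllability of diagonal Volterra equations with scalar inputs}, J. Differential Equations \textbf{246} (2009), 4423--4440.

\bibitem{Haase} M. Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, Basel, 2006.

\bibitem{JP} B. Jacob and J. R. Partington, \emph{A resolvent test for admissibility of Volterra observation operators}, J. Math. Anal. Appl. \textbf{332} (2007), 346--355.

\bibitem{JPP} B. Jacob, J. R. Partington and S. Pott, \emph{Zero-class admissibility of observation operators}, Systems Control Lett. \textbf{58} (2009), 406--412; arXiv:0810.0972.

\bibitem{JZ} B. Jacob and H. Zwart, \emph{Counterexamples concerning observation operators for $C_0$-semigroups}, SIAM J. Control Optim. \textbf{43} (2004), 137--153.

\bibitem{James} R. C. James, \emph{Super-reflexive spaces with bases}, Pacific J. Math. \textbf{41} (1972), 409--419.

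\bibitem{Janson} S. Janson, \emph{Minimal and maximal methods of interpolation}, J. Funct. Anal. \textbf{44} (1981), 50--73.

\bibitem{LeMerdy} C. Le Merdy, \emph{The Weiss conjecture for bounded analytic semigroups}, J. London Math. Soc. \textbf{67} (2003), 715--738.

\bibitem{Pel} A. Pe{\l}czy\'nski, \emph{A note on the paper of I. Singer ``Basic sequences and reflexivity of Banach spaces''}, Studia Math. \textbf{21} (1962), 371--374.

\bibitem{Pisier} G. Pisier, \emph{Martingales in Banach Spaces}, Cambridge University Press, Cambridge, 2016.

\bibitem{Pruess} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, Basel, 1993.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed., de Gruyter, Berlin, 2012.

\bibitem{Singer} I. Singer, \emph{Basic sequences and reflexivity of Banach spaces}, Studia Math. \textbf{21} (1962), 351--369.

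\bibitem{Zwart} H. Zwart, \emph{Sufficient conditions for admissibility}, Systems Control Lett. \textbf{54} (2005), 973--979.

\end{thebibliography}

\end{document}
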